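# Forecasting time series regression models with unknown frequencies: minimax rates via convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step forecasting in the time series models known as FDSLRMs when neither the frequencies nor the variances of the random components are known. The signal is a sum of sinusoids and polynomial trends of total order at most $s\le c\sqrt n$, observed $n$ times in Gaussian white noise of variance $\sigma_0^2$. Frequencies may be arbitrarily close and amplitudes arbitrarily large.

We construct a convex program whose forecast has excess mean squared error $O(\sigma_0^2s^2\log n/n)$ for all amplitudes. This rate is minimax for $2\le s\le n^{1/2-\varepsilon}$. The earlier bounds known to us for a single, efficiently computable forecast grow at least like $s^4$.

For strictly stationary signals and known $\sigma_0$, a second convex method attains the smaller rate $\sigma_0^2(s^2+s\log n)/n$, which is minimax for all $2\le s\le c\sqrt n$. Both results rest on a new one-sided filter that reproduces the signal exactly and has a small multiscale norm.

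## 1 Introduction

A forecast is useful only if its accuracy survives the estimation of the model behind it. Time series *kriging* describes the data by a linear regression model and forecasts with the best linear unbiased predictor (BLUP) of that model [14]. Its standard setting is the *finite discrete spectrum linear regression model* (FDSLRM)

$$X(t)=S(t)+w(t),\qquad S(t)=\sum_{i=1}^k\beta_if_i(t)+\sum_{j=1}^lY_jv_j(t),\qquad t\in\mathbb Z, \tag{1.1}$$

where, in this paper,

- the $\beta_i$ are regression parameters and the $Y_j$ are random amplitudes;
- the $f_i$ and $v_j$ have the form $t^a\cos\omega t$ or $t^a\sin\omega t$ with $a\in\mathbb N_0$;
- the $w(t)$ are independent $\mathcal N(0,\sigma_0^2)$ variables, independent of $S$.

Hančová, Vozáriková, Gajdoš and Hanč [7] showed that the variances in an *orthogonal* FDSLRM can be estimated by convex optimization. Their models use Fourier frequencies that are chosen from the periodogram and then treated as known. Such a model is $n$-periodic, whereas a sinusoid halfway between two Fourier frequencies changes sign over $n$ steps. The question underneath their work therefore remains open there: how well can an FDSLRM be forecast from one realization when its spectrum is unknown?

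Our main aim is to answer this question up to constant factors, with forecasts computed by convex optimization. The answer depends on the feature that distinguishes FDSLRMs from classical regression, namely the randomness of the amplitudes.

Section 2 specifies the problem and reviews earlier work. Section 3 introduces the multiscale norm and the filter on which both methods depend. Section 4 presents the two forecasts. Section 5 gives the lower bounds and compares the rates with kriging at known parameters (Table 2). Section 6 concludes. The longer proofs are in the Appendix.

A polynomial $\psi(z)=\sum_k\psi_kz^k$ acts on sequences as the filter $(\psi X)(t)=\sum_k\psi_kX(t-k)$. Products of polynomials correspond to compositions of filters. We write $\|\psi\|_p$ for the $L^p$ norm on the unit circle with normalized measure, so $\|\psi\|_2^2=\sum_k|\psi_k|^2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

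## 2 Theoretical background for forecasting with unknown frequencies

Let $\mathcal S_s$ be the set of real sequences $S$ such that $DS=0$ for some nonzero real polynomial $D$ of degree at most $s$ with all zeros on the unit circle. Every path of the signal in (1.1) lies in such a set. A constant adds one to $s$, and a sinusoid of frequency in $(0,\pi)$ adds two.

Let $\mathcal S_s^{\rm sep}\subset\mathcal S_s$ be the subset for which the zeros of $D$ can be taken simple, with mutual arc distances at least $C_1/n$. Throughout we assume

$$1\le s\le c_0\sqrt n. \tag{2.1}$$

The absolute constants $C_1$ (large) and $c_0$ (small) are fixed in the Appendix. In particular, $n$ is large.

The *excess risk* of a forecast $\hat X$ based on $X(1),\dots,X(n)$ is

$$E\{\hat X-X(n+1)\}^2-\sigma_0^2=E\{\hat X-S(n+1)\}^2 .$$

In the *general case*, $S$ is any fixed element of $\mathcal S_s$. By conditioning, this covers any trend parameters and any distribution of amplitudes.

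In the *stationary case*, $S$ is a strictly stationary process with paths in $\mathcal S_s$. The main example is the Gaussian FDSLRM

$$S(t)=\sum_{j=1}^q\big(Y_j\cos\omega_jt+Y_j'\sin\omega_jt\big),\qquad 2q\le s, \tag{2.2}$$

where all amplitudes are independent and $Y_j,Y_j'\sim\mathcal N(0,\sigma_j^2)$.

The closest earlier work is the adaptive filtering theory of Juditsky, Nemirovski and their coauthors [8, 9, 10]. Suppose that an unknown filter of Euclidean norm $\rho/\sqrt n$ reproduces the signal. A convex program then estimates one signal value with an error exceeding the oracle error $\sigma_0\rho/\sqrt n$ by a factor $O(\rho^3\sqrt{\log n})$ [8]. For shift-invariant signal spaces, [9] improves this factor to $O(\rho^2+\rho\sqrt{\log n})$. If only the existence of the filter is assumed, a factor $\rho\sqrt{\log n}$ cannot in general be avoided [8].

Ostrovskii [11] showed that one-sided filters need $\rho$ of order $s$. These results therefore give at best $\sigma_0^2s^4\log n/n$ for a single forecast. The same paper obtains nearly minimax *denoising* of signals satisfying an unknown recurrence, together with a one-sided variant. Its loss is averaged over the window on which the filter is fitted. Tang, Bhaskar and Recht [15] treat denoising under frequency separation.

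We borrow several ideas:

- Comparing a fitted filter with an oracle filter through their commutativity comes from [10].
- The link between rational functions and Besov norms is classical [12], as are stopping-time coverings [13] and contours around the zeros of a Blaschke product [5].
- Entropy-penalized sequential prediction is standard [3]. Averaging over sample lengths to exploit stationarity is used, for example, in [6].
- The lower bound in the general case is the argument for sparse linear functionals in [2, 4].

The main new ingredient is Theorem 1 below.

## 3 The multiscale filter method

### 3.1 Definition and computational form of the filters

Let $m$ be the largest power of two with $3m\le n$. Put $N=4m$ and let $\Omega$ be the set of $N$-th roots of unity. For $\tau\in\{2,4,8,\dots,N\}$ define $\Delta_\tau f(z)=f(e^{2\pi i/\tau}z)-f(z)$, and set

$$\|f\|_*=\sum_\tau\frac{\sqrt\tau}{N}\sum_{\zeta\in\Omega}|\Delta_\tau f(\zeta)|,\qquad \|f\|_\Omega=\max_{\zeta\in\Omega}|f(\zeta)|. \tag{3.1}$$

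The first quantity is a discrete version of the Besov seminorm $B^{1/2}_{1,1}$. Our forecasts use the compact, convex, symmetric set

$$\mathcal K=\{\psi\text{ real}:\ \deg\psi\le m,\ \psi(0)=0,\ \|\psi\|_\Omega\le C_0,\ \|\psi\|_*\le R\},\qquad R=\frac{C_0s}{\sqrt m}.$$

Here $C_0$ is an absolute constant fixed in the proof of Theorem 1.

The seminorm (3.1) controls an expansion into sinusoids supported on dyadic blocks of lags. For $\zeta\in\Omega$ put

$$b_{\tau,\zeta}(z)=\frac1{\sqrt\tau}\sum_{\tau/4<k\le\tau/2}\frac{\zeta^{-k}z^k}{e^{2\pi ik/\tau}-1}.$$

The denominators have modulus at least $\sqrt2$, so $\|b_{\tau,\zeta}\|_2\le1$. If $f(0)=0$ and $\deg f\le2m$, discrete Fourier inversion on each block gives

$$f=\sum_\tau\sum_{\zeta\in\Omega}\frac{\sqrt\tau}{N}\,\Delta_\tau f(\zeta)\,b_{\tau,\zeta}. \tag{3.2}$$

Let $\mathcal A$ be the list of the $O(n\log n)$ real filters $\pm\operatorname{Re}b_{\tau,\zeta}$ and $\pm\operatorname{Im}b_{\tau,\zeta}$, with real and imaginary parts taken coefficientwise. Let $a_1,\dots,a_d$ be those with $\tau\le2m$. They have degree at most $m$.

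**Lemma 1 (basic properties of $\|\cdot\|_*$).**

1. $\|fg\|_*\le\|f\|_*\|g\|_\Omega+\|f\|_\Omega\|g\|_*$.
2. A real polynomial $f$ with $f(0)=0$ and $\deg f\le2m$ is a nonnegative combination of elements of $\mathcal A$ with total weight at most $2\|f\|_*$. If $\deg f\le m$, only $a_1,\dots,a_d$ are needed.
3. If $\deg f\le m$, then $\|f\|_\infty\le5\|f\|_\Omega$ and $N^{-1}\sum_{\Omega}|f|\le3\|f\|_1$.

*Proof.* Part 1 is the product rule for differences, since each rotation preserves $\Omega$. Part 2 follows by taking real parts in (3.2).

For part 3 we use Bernstein's inequality $\|f'\|_p\le m\|f\|_p$ for $p=1,\infty$ [17]. It gives $\|f\|_\infty\le\|f\|_\Omega+\frac\pi4\|f\|_\infty$ and $N^{-1}\sum_\Omega|f|\le\|f\|_1+\frac{2\pi}N\|f'\|_1\le3\|f\|_1$. ∎

### 3.2 Properties at known frequencies

If $D$ divides $1-\phi$, then $\phi S=S$ for every solution of $DS=0$. If also $\phi(0)=0$, the forecast $(\phi X)(n+1)$ has excess risk $\sigma_0^2\|\phi\|_2^2$, whatever the amplitudes are.

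**Theorem 1 (existence of a reproducing filter).** Assume (2.1). Let $D$ be a nonzero real polynomial of degree at most $s$ with all zeros on the unit circle. Then there is $\phi\in\mathcal K$ such that $D$ divides $1-\phi$ and

$$\|\phi\|_2^2\le Cs^2/n .$$

If the zeros are simple and $C_1/n$-separated, $\phi$ can be chosen with $\|\phi\|_2^2\le Cs/n$.

*Proof.* See the Appendix.

*Remark 1.* The essential assertion is that $\phi\in\mathcal K$. A tight cluster of $s_i$ frequencies forces the filter to act on a band of width about $s_i^2/n$. We make the filter smooth on that band, so that the cluster contributes only about $s_i/\sqrt n$ to $\|\phi\|_*$. These contributions add up to $s/\sqrt n$.

## 4 Convex optimization for unknown frequencies

### 4.1 General case of the FDSLRM

We look for a filter whose residual series cannot be extrapolated to a large value by any filter in $\mathcal K$. This leads to the *saddle-point filter* problem.

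**SPF**

$$\begin{array}{ll}\text{minimize}&\displaystyle\max_{\chi\in\mathcal K}\ \big(\chi(1-\psi)X\big)(n+1)\\[6pt]\text{subject to}&\psi\in\mathcal K.\end{array}$$

The polynomial $\chi(1-\psi)$ has no constant term and has degree at most $2m$, so only observed values enter. Let $\hat\psi$ be the minimizer of smallest Euclidean norm, and put $\hat X_{\rm SPF}=(\hat\psi X)(n+1)$. The method uses the order bound $s$ but not $\sigma_0$.

**Theorem 2 (forecast error for arbitrary amplitudes).** Assume (2.1) and let $S\in\mathcal S_s$. For every real sequence $w$,

$$|\hat X_{\rm SPF}-S(n+1)|\le\frac{C_2\,s}{\sqrt n}\,W,\qquad W=\max_{a\in\mathcal A}|(aw)(n+1)|, \tag{4.1}$$

where $C_2$ is an absolute constant. In particular, in model (1.1),

$$E\{\hat X_{\rm SPF}-S(n+1)\}^2\le C\sigma_0^2\,\frac{s^2\log n}{n}. \tag{4.2}$$

*Proof.* See the Appendix.

*Remark 2.* If $\sigma_0$ is known, then $s$ need not be. Choose $W_0=C\sigma_0\sqrt{\log n}$ so that $E\{W^2;W>W_0\}\le\sigma_0^2/n$. For each $s'\le c_0\sqrt n$, take the interval of radius $C_2s'W_0/\sqrt n$ around the SPF forecast of order $s'$. Intersect these intervals in decreasing order of $s'$ for as long as the intersection is nonempty, and report its midpoint.

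By (4.1), the error is at most $2C_2sW_0/\sqrt n$ when $W\le W_0$, and at most $CW$ otherwise. Hence (4.2) still holds.

### 4.2 Stationary FDSLRM

Under stationarity the time $n+1$ is no harder to forecast than a typical time, and this allows a smaller error. For a probability vector $p\in\mathbb R^d$ define

$$\psi_p=2R\sum_{j=1}^dp_ja_j,\qquad \operatorname{Ent}(p)=\sum_{j=1}^dp_j\log(dp_j)\in[0,\log d].$$

By Lemma 1, every element of $\mathcal K$ equals some $\psi_p$, because unused weight can be split between a filter and its negative. Given values $x(1),\dots,x(t)$ with $t\ge2m$, we solve the *entropy-penalized filter* problem.

**EPF**

$$\begin{array}{ll}\text{minimize}&\displaystyle\Phi_t(p)=\sum_{r=m+1}^t\big\{x(r)-(\psi_px)(r)\big\}^2+s\sigma_0^2\operatorname{Ent}(p)\\[8pt]\text{subject to}&p\succeq0,\quad\sum_jp_j=1,\quad\|\psi_p\|_\Omega\le C_0.\end{array}$$

Its minimizer $p_t$ is unique by strict convexity. Write $F_t(x(1),\dots,x(t))=(\psi_{p_t}x)(t+1)$.

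**Table 1.** Scheme of the EPF forecast.

| Step | Operation |
|---|---|
| Input | $X(1),\dots,X(n)$, the order bound $s$, and $\sigma_0$ |
| For $t=2m,\dots,3m-1$ | Solve EPF on the last $t$ observations |
| Output | $\hat X_{\rm EPF}=m^{-1}\sum_tF_t\big(X(n-t+1),\dots,X(n)\big)$ |

**Theorem 3 (forecast error on average and under stationarity).** Assume (2.1).

1. For every fixed $S\in\mathcal S_s$,
$$\frac1m\sum_{t=2m}^{3m-1}E\big\{F_t(X(1),\dots,X(t))-S(t+1)\big\}^2\le C\sigma_0^2\,\frac{s^2+s\log n}{n}.$$
2. If $S$ is strictly stationary with paths in $\mathcal S_s$, then
$$E\{\hat X_{\rm EPF}-S(n+1)\}^2\le C\sigma_0^2\,\frac{s^2+s\log n}{n}.$$
3. If $\mathcal S_s$ is replaced by $\mathcal S_s^{\rm sep}$, the term $s^2$ can be omitted from both bounds.

*Proof.* See the Appendix.

**Computational tools.** The set $\mathcal K$ is described by $O(n\log n)$ second-order cone constraints and contains zero in its relative interior. Dualizing the inner maximum therefore turns SPF into a second-order cone program of polynomial size. Each of the $m$ EPF problems is a convex program in $O(n\log n)$ variables. Standard interior-point methods apply to both [1]. The theorems are stated for exact minimizers.

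## 5 Application to the minimax cost of an unknown spectrum

We compare three risks:

- $\mathcal R_{\rm BLUP}$ is the supremum over models (2.2) of the excess risk of the BLUP with all parameters known.
- $\mathcal R_{\rm st}$ is the minimax excess risk in the stationary case.
- $\mathcal R_{\rm gen}$ is the minimax excess risk in the general case.

The minimax risks allow any measurable forecast, with $s$ and $\sigma_0$ known. A superscript "sep" restricts the signals to $\mathcal S_s^{\rm sep}$.

**Theorem 4 (minimax rates).** Let $2\le s\le c_0\sqrt n$. Up to absolute constant factors, the four risks $\mathcal R_{\rm BLUP}$, $\mathcal R^{\rm sep}_{\rm BLUP}$, $\mathcal R_{\rm st}$ and $\mathcal R^{\rm sep}_{\rm st}$ are given by the first two rows of Table 2. The stationary lower bounds already hold for the Gaussian models (2.2). Moreover,

$$c\,\sigma_0^2\,\frac{s^2\log(n/s^2)}n\le\mathcal R^{\rm sep}_{\rm gen}\le\mathcal R_{\rm gen}\le C\sigma_0^2\,\frac{s^2\log n}n .$$

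*Proof.* See the Appendix.

**Table 2.** Orders of the excess risk, in units of $\sigma_0^2/n$. The last row requires $s\le n^{1/2-\varepsilon}$, with constants depending on $\varepsilon$.

| Setting | Arbitrary frequencies | Separated frequencies |
|---|---|---|
| Known parameters (BLUP) | $s^2$ | $s$ |
| Unknown spectrum, stationary signal | $s^2+s\log n$ | $s\log n$ |
| Unknown spectrum, arbitrary amplitudes | $s^2\log n$ | $s^2\log n$ |

Two consequences stand out. For $s\ge\log n$, not knowing the spectrum of a stationary FDSLRM changes the worst-case excess risk only by a constant factor. For separated frequencies, stationary random amplitudes are easier to forecast than arbitrary fixed ones by a factor of order $s$, in the range of the last row.

## 6 Conclusions

We have found the order of the minimax one-step excess risk for trigonometric FDSLRMs with unknown frequencies in Gaussian white noise. The result covers $2\le s\le c_0\sqrt n$ in the stationary case, with the additional restriction $s\le n^{1/2-\varepsilon}$ in the general case. Convex programs attain these orders without orthogonality, frequency separation or bounds on the amplitudes. Neither program estimates the frequencies or the individual variances.

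Several questions remain. In the general case the bounds differ by a logarithm when $s$ is close to $\sqrt n$. The EPF method uses $\sigma_0$. We do not know whether a plug-in BLUP attains the same rates. Finally, our constants are large and not optimized, and we make no claim about performance on short series.

## Appendix

### Acronyms

BLUP: best linear unbiased predictor. EPF: entropy-penalized filter. FDSLRM: finite discrete spectrum linear regression model. SPF: saddle-point filter.

### Grouping the frequencies

We identify the circle with $\mathbb R/2\pi\mathbb Z$. The arc distance is $|\theta-\alpha|$, and $|J|$ is the length of an arc $J$.

**Lemma 2 (covering).** Consider at most $s$ points on the circle, counted with multiplicity, and let $L\ge s$. They can be covered by disjoint arcs $J_i$, containing $s_i\ge1$ points each, such that

$$\sum_i|J_i|\le\frac{2s}L,\qquad\sum_i\frac{s_i|J_i|}{(|J_i|+\operatorname{dist}(\theta,J_i))^2}\le208L\quad\text{for all }\theta. \tag{A.1}$$

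If the points are $1/L$-separated, one can take $s_i=1$ and $|J_i|=1/L$.

*Proof.* Put $g_J(\theta)=|J|^2/(|J|+\operatorname{dist}(\theta,J))^2$. Then $\int g_J\,d\theta\le3|J|$, and $g_J$ changes by a factor of at most 4 over a distance of at most $|J|$.

Examine the half-open dyadic arcs from the longest to the shortest, skipping those contained in an arc already selected. Select $I$ if at least one of the following holds:

- (i) $I$ contains at least $L|I|$ points;
- (ii) at some $\theta\in I$, the sum of $g_J(\theta)$ over the selected arcs $J$ longer than $I$ is at least 24.

Stop after the first generation with $L|I|\le1$. All points are then covered. The whole circle is not selected, so every selected $J$ has an unselected parent and contains fewer than $2L|J|$ points.

Let $G=\sum g_J$, summed over the selected arcs, and let $\Lambda$ be their total length. On an arc satisfying (ii) we have $G\ge6$. Since $\int G\,d\theta\le3\Lambda$, these arcs have total length at most $\Lambda/2$. The arcs satisfying (i) have total length at most $s/L$. Thus $\Lambda\le2s/L$.

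Now fix $\theta$. Let $t$ be the minimum of $|J|+\operatorname{dist}(\theta,J)$ over the selected arcs, attained at $J_0$. By disjointness,

$$\sum_{|J|\le2t}g_J(\theta)\le2t\int\frac{dy}{\max(t,|y-\theta|)^2}\le8. \tag{A.2}$$

The remaining arcs are longer than the parent of $J_0$, and that parent failed test (ii). For $y\in J_0$ we have $|y-\theta|\le t$, so

$$\sum_{|J|>2t}g_J(\theta)\le4\sum_{|J|>2t}g_J(y)<96.$$

Hence $G\le104$. Discarding the empty arcs and using $s_i<2L|J_i|$ gives (A.1).

For separated points, take the arcs of length $1/L$ centred at the points. Then (A.2) bounds the whole sum $G$. ∎

### Cancelling poles

Amplitudes are unbounded, so reproduction must be exact and a rational filter cannot simply be truncated. The next lemma removes its poles instead. Write $P_a(\theta)=(1-|a|^2)/|e^{i\theta}-a|^2$ for the Poisson kernel.

**Lemma 3 (pole cancellation).** Let $m$ be even. Let $z_1,\dots,z_q$, with repetitions allowed, satisfy $3/4\le|z_j|<1$ and

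$$P(\theta):=\sum_jP_{z_j}(\theta)\le m/192\quad\text{for all }\theta.$$

Then there is a polynomial $u$ of degree at most $m$ such that $u(0)=0$, the product $\prod_j(1-\bar z_jz)$ divides $1-u$, and

$$\|u\|_\infty\le1,\qquad\|u\|_1\le144\,q/m.$$

*Proof.* Put $\mu=m/2$, $\delta_j=1-|z_j|$ and $B(z)=\prod_j(z-z_j)/(1-\bar z_jz)$. We work with functions analytic in the disc and continuous on its closure. We write $f\equiv g$ if $f-g$ vanishes at the $z_j$ with their multiplicities.

*Step 1: a small representative of $z^\mu$.* Let $\Gamma$ be the positively oriented boundary of the union of the discs $|\zeta-z_j|<\delta_j/2$. For $\zeta=|\zeta|e^{i\theta}\in\Gamma$ and every $j$,

$$|e^{i\theta}-z_j|\le2|\zeta-z_j|+\delta_j\le4|\zeta-z_j|.$$

Combining this with $|1-\bar z_j\zeta|^2=|\zeta-z_j|^2+(1-|z_j|^2)(1-|\zeta|^2)$ gives

$$\log\frac1{|B(\zeta)|}\le\frac12\sum_j\frac{(1-|z_j|^2)(1-|\zeta|^2)}{|\zeta-z_j|^2}\le16P(\theta)(1-|\zeta|)\le\frac m4(1-|\zeta|).$$

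The part of $\Gamma$ on the $j$-th circle has length at most $\pi\delta_j$. On that part,

$$\Big|\frac{\zeta^\mu}{B(\zeta)}\Big|\le e^{-m\delta_j/8}\le\frac8{m\delta_j},\qquad|\zeta|\ge\frac12,\qquad P_\zeta\le3P_{z_j},$$

the last by Harnack's inequality. Therefore the function

$$H(e^{i\theta})=\frac1{2\pi i}\oint_\Gamma\frac{\zeta^\mu}{B(\zeta)}P_\zeta(\theta)\frac{d\zeta}\zeta$$

satisfies $|H|\le24P/m$.

For $k\ge1$, the Fourier coefficient of $H$ at $-k$ is $(2\pi i)^{-1}\oint_\Gamma\zeta^{\mu+k-1}B(\zeta)^{-1}d\zeta$. By the residue theorem, $\Gamma$ can be replaced by the unit circle. So the continuous function $H-z^\mu/B$ has no negative Fourier coefficients. Consequently $g=BH$ extends analytically to the disc, and

$$g\equiv z^\mu,\qquad\|g\|_\infty\le1/8,\qquad\|g\|_1\le24q/m.$$

*Step 2: a polynomial representative of $z^m$.* Let $V$ be the de la Vallée Poussin operator. It multiplies the $k$-th Taylor coefficient by 1 for $k\le\mu$, by $2-k/\mu$ for $\mu\le k\le m$, and by 0 afterwards. It equals twice one Fejér mean minus another, so its norm on $L^1$ and $L^\infty$ is at most 3.

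Put $Tf=g\,z^{-\mu}(f-Vf)$. This function is analytic, $f\equiv Vf+Tf$, and $\|Tf\|_p\le\frac12\|f\|_p$ for $p=1,\infty$. Hence

$$v=\sum_{j\ge0}VT^j(z^\mu g)$$

is a polynomial of degree less than $m$, with $v\equiv z^m$ and $\|v\|_p\le6\|g\|_p$.

Thus $\prod_j(z-z_j)$ divides $z^m-v$. Reversing the coefficients shows that $u(z)=z^m\overline{v(1/\bar z)}$ has all the stated properties. ∎

### The reproducing filter

*Proof of Theorem 1.* If $D$ is constant, take $\phi=0$. Otherwise let $e^{i\theta_j}$ be its zeros, with multiplicity.

Apply Lemma 2 with $L=c_1m$, where the small absolute constant $c_1$ is chosen in Step 3. Let $\alpha_i$ be the midpoint of $J_i$, and put $\delta_i=|J_i|$ and $M_i=s_i\delta_i$. Since $m>n/6$, a sufficiently small $c_0$ in (2.1) ensures $L\ge s$ and

$$\sum_iM_i\le\frac{2s^2}L\le\frac14,\qquad\sum_i\sqrt{M_i}\le\Big(s\sum_i\delta_i\Big)^{1/2}\le\frac{Cs}{\sqrt m}. \tag{A.3}$$

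*Step 1: a rational filter.* For $0<\delta\le1/4$ define

$$r_{\alpha,\delta}(z)=\frac{1-e^{-i\alpha}z}{1-(1-\delta)e^{-i\alpha}z}.$$

Let $z=e^{i\theta}$ and $x=|\theta-\alpha|$. The squared modulus of the denominator is $\delta^2+(1-\delta)|1-e^{ix}|^2$. It follows that

$$|r_{\alpha,\delta}|\le e^\delta,\qquad|r_{\alpha,\delta}|\le\frac{Cx}{\delta+x},\qquad|\partial_\theta r_{\alpha,\delta}|\le\frac{C\delta}{(\delta+x)^2}.$$

Set

$$A_i=r_{\alpha_i,M_i}^2\prod_{\theta_j\in J_i}r_{\theta_j,\delta_i},\qquad A=\prod_iA_i.$$

Then $A(0)=1$ and $D$ divides the numerator of $A$. For any subfamily of the factors, the product of their sup norms is at most $\exp(3\sum_iM_i)\le e$.

*Step 2: its multiscale norm.* Fix $i$ and write $M=M_i$ and $x=|\theta-\alpha_i|$. For $\theta_j\in J_i$, the quantities $\delta_i+|\theta-\theta_j|$, $\delta_i+x$ and $\delta_i+\operatorname{dist}(\theta,J_i)$ are comparable. The product rule gives

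$$|\partial_\theta A_i|\le\frac{CM}{(M+x)^2}+\frac{Cx^2}{(M+x)^2}\cdot\frac{s_i\delta_i}{(\delta_i+x)^2}\le\frac{CM}{(M+x)^2}. \tag{A.4}$$

Let $h=2\pi/\tau$. By (A.4), the total variation of $A_i$ is at most $C$, so $\|\Delta_\tau A_i\|_1\le Ch$.

For $h>M$ we need a better bound. Integrating (A.4) from the antipode of $\alpha_i$ gives

$$|A_i(e^{i\theta})-A_i(-e^{i\alpha_i})|\le CM/(M+x).$$

Use this at $\theta$ and $\theta+h$ when $x\le2h$. When $x>2h$, use $|\Delta_\tau A_i|\le ChM/x^2$, which follows from (A.4). Integration yields $\|\Delta_\tau A_i\|_1\le CM\{1+\log(h/M)\}$.

Write $[f]=\sum_\tau\sqrt\tau\,\|\Delta_\tau f\|_1$. Summing the two bounds over the dyadic values of $h$ gives $[A_i]\le C\sqrt{M_i}$. Telescoping the product and applying (A.3), we obtain

$$[A]\le e\sum_i[A_i]\le Cs/\sqrt m.$$

*Step 3: a polynomial filter.* The denominator of $A$ has the form $\prod_j(1-\bar z_jz)$, with at most $3s$ factors and $3/4\le|z_j|<1$. Since $M_i\ge\delta_i$, (A.1) gives

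$$\sum_jP_{z_j}(\theta)\le C\sum_i\frac{s_i\delta_i}{(\delta_i+\operatorname{dist}(\theta,J_i))^2}\le Cc_1m,$$

with $C$ independent of $c_1$. Choose $c_1$ so that the right side is at most $m/192$. Take $u$ from Lemma 3 and define

$$\phi=1-A(1-u).$$

The numerator and denominator of $A$ have equal degrees, and the denominator divides $1-u$. Therefore $\phi$ is a polynomial of degree at most $m$, $\phi(0)=0$, and $D$ divides $1-\phi$. Moreover, $\|\phi\|_\infty\le C$ and

$$[\phi]\le C[A]+C[u]\le\frac{Cs}{\sqrt m}+C\sqrt N\,\|u\|_1\le\frac{Cs}{\sqrt m}.$$

Since $D$ is real, replacing the coefficients of $\phi$ by their real parts preserves these properties. Lemma 1(3) gives $\|\phi\|_*\le3[\phi]$, so $\phi\in\mathcal K$ for a suitable absolute constant $C_0$. Lemma 1(2) then gives $\|\phi\|_2\le2R$.

Finally, put $C_1=6/c_1$. Zeros that are $C_1/n$-separated are $1/L$-separated, so we may take $M_i=1/L$. Because $A(0)=1$,

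$$\|1-A\|_2^2=\|A\|_2^2-1\le e^{6s/L}-1\le Cs/m.$$

Also $\|Au\|_2^2\le C\|u\|_\infty\|u\|_1\le Cs/m$. Hence $\|\phi\|_2^2\le Cs/n$, and taking real parts does not increase this norm. ∎

### The SPF forecast

*Proof of Theorem 2.* All sequences in this proof are evaluated at time $n+1$. For $\chi,\psi\in\mathcal K$, Lemma 1 gives $\|\chi(1-\psi)\|_*\le(1+2C_0)R$. Therefore

$$|\psi w|\le\eta,\qquad|\chi(1-\psi)w|\le\eta,\qquad\text{where }\eta=2(1+2C_0)RW.$$

Take $\phi$ from Theorem 1. Since $(1-\phi)X=(1-\phi)w$, the SPF objective at $\phi$ is at most $\eta$. By the optimality of $\hat\psi$ and the symmetry of $\mathcal K$, we get $|\phi(1-\hat\psi)X|\le\eta$.

Filters commute and $\phi S=S$, so

$$S-\hat\psi X=\phi(1-\hat\psi)X-\phi(1-\hat\psi)w-\hat\psi w.$$

Each of the three terms is at most $\eta$ in absolute value, which proves (4.1).

In model (1.1), $W$ is the largest modulus of $O(n\log n)$ centred Gaussian variables of variance at most $\sigma_0^2$. Thus $EW^2\le C\sigma_0^2\log n$, and (4.2) follows. ∎

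### The EPF forecast

*Proof of Theorem 3.* By scaling, assume $\sigma_0=1$. Fix $S$ with $DS=0$ and take $\phi=\psi_{p^\circ}$ from Theorem 1. For the data $X(1),\dots,X(t)$, write

$$\Phi_t^*=\Phi_t(p_t),\qquad e_t=S(t+1)-F_t.$$

Put $\xi=(1-\phi)X=(1-\phi)w$ and $\eta=\|\phi\|_2^2+(s\log n)/m$. We will show that

$$\sum_{t=2m}^{3m-1}Ee_t^2\le Cm\eta. \tag{A.5}$$

*Step 1: stability.* Let $p$ be feasible and put $\chi=\psi_p-\psi_{p_t}$. By Pinsker's inequality, $\operatorname{Ent}$ is 1-strongly convex in the $\ell_1$ norm $|\cdot|_1$. The optimality of $p_t$ therefore gives

$$\Phi_t(p)-\Phi_t^*\ge\sum_{r=m+1}^t(\chi X)(r)^2+\frac s2|p-p_t|_1^2.$$

Evaluate the identity $\chi X=\phi\chi X+\chi\xi$ at time $t+1$. Since $t\ge2m$, the first term involves $(\chi X)(r)$ only for $m+1\le r\le t$. The second term has modulus at most $2R|p-p_t|_1U_t$, where $U_t=\max_j|(a_j\xi)(t+1)|$. By the Cauchy–Schwarz inequality,

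$$(\chi X)(t+1)^2\le h_t\{\Phi_t(p)-\Phi_t^*\},\qquad h_t=\|\phi\|_2^2+\frac{8R^2U_t^2}s. \tag{A.6}$$

Each $(a_j\xi)(t+1)$ is centred Gaussian with variance at most $\|1-\phi\|_\infty^2\le C$. Hence $EU_t^2\le C\log n$ and $Eh_t\le C\eta$.

*Step 2: telescoping.* By (A.6),

$$\Phi_{t+1}^*-\Phi_t^*\ge\min_{y\in\mathbb R}\Big\{\frac{y^2}{h_t}+\big(e_t+w(t+1)-y\big)^2\Big\}=\frac{(e_t+w(t+1))^2}{1+h_t}.$$

The variable $w(t+1)$ is independent of $(e_t,h_t)$, and $(1+h_t)^{-1}\ge1-h_t$. Taking expectations and summing, we get

$$\sum_{t=2m}^{3m-1}E\frac{e_t^2}{1+h_t}\le E\Phi_{3m}^*-E\Phi_{2m}^*-m+Cm\eta. \tag{A.7}$$

Comparison with $p^\circ$ gives $E\Phi_{3m}^*\le2m(1+\|\phi\|_2^2)+s\log d$.

*Step 3: the initial fit.* Let $\mathbf w=(w(1),\dots,w(2m))'$. For $\deg\psi\le m$, define the $m\times2m$ matrix $T_\psi$ by

$$T_\psi\mathbf w=\big((\psi w)(r)\big)_{r=m+1}^{2m}.$$

Its operator norm is at most $\|\psi\|_\infty$, and its Frobenius norm is $\sqrt m\|\psi\|_2$.

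Restrict the real solutions of $Df=0$ to the times $m+1,\dots,2m$, and let $\Pi$ be the orthogonal projector onto this space. Its rank is at most $s$. Since $(1-\psi_p)S$ is such a solution,

$$\Phi_{2m}(p)\ge|(I-\Pi)(T_1-T_{\psi_p})\mathbf w|^2\ge|(I-\Pi)T_1\mathbf w|^2-2Q(\psi_p),$$

where $Q(\psi)=\mathbf w'T_1'(I-\Pi)T_\psi\mathbf w$. The first term on the right has mean at least $m-s$.

For each fixed feasible $p$ we have $\psi_p(0)=0$, so $\operatorname{tr}(T_1'T_{\psi_p})=0$. Hence

$$|EQ(\psi_p)|=|\operatorname{tr}(T_1'\Pi T_{\psi_p})|\le s\|\psi_p\|_\infty\le Cs.$$

By the linearity of $Q$,

$$\sup_pQ(\psi_p)\le Cs+2R\max_j|Q(a_j)-EQ(a_j)|.$$

Each centred form $Q(a_j)-EQ(a_j)$ has the law of $\sum_k\lambda_k(Z_k^2-1)$, where the $Z_k$ are independent standard normal and $\sum_k\lambda_k^2\le m$. Its moment generating function at $\pm1/(4\sqrt m)$ is at most $e^{1/8}$. The expected maximum is therefore at most $C\sqrt m\log n$.

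It follows that $E\Phi_{2m}^*\ge m-Cs\log n$. The right side of (A.7) is thus at most $Cm\eta$.

*Step 4: removing the denominator.* On the event $U_t^2\le m/s$ we have $h_t\le C$. Since $s\le\sqrt m$, the complementary event has probability at most $Ce^{-c\sqrt m}$.

We have $e_t=((\phi-\psi_{p_t})X)(t+1)-(\phi w)(t+1)$. Applying (A.6) with $p=p^\circ$ gives

$$e_t^2\le2h_t\Phi_t(p^\circ)+2(\phi w)(t+1)^2.$$

The right side does not involve $S$, and its second moment is at most $Cm^C$. By Cauchy–Schwarz, the complementary event contributes at most $C/m$ to $Ee_t^2$. This proves (A.5). With the bounds on $\|\phi\|_2$ from Theorem 1, it gives part 1 and its separated version.

*Step 5: stationarity.* If $S$ is strictly stationary, so is the pair $(S,w)$. The error of $F_t$ applied to the last $t$ observations then has the same law as $e_t$. Jensen's inequality gives

$$E\{\hat X_{\rm EPF}-S(n+1)\}^2\le\frac1m\sum_{t=2m}^{3m-1}Ee_t^2.$$

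Conditioning on $S$ and applying part 1, or its separated version, completes the proof. ∎

### Lower bounds

*Proof of Theorem 4.* The upper bounds follow from Theorems 1–3. For the BLUP, compare it with the linear predictor $(\phi X)(n+1)$. For the lower bounds, put $q=\lfloor s/2\rfloor\ge s/3$.

*Known parameters.* In model (2.2), the BLUP is the conditional mean, so no forecast does better. Let all $\sigma_j^2$ equal $\nu$. Let $\mathrm V$ be the design matrix and $\mathbf v$ the regressor vector at time $n+1$. As $\nu\to\infty$, the excess risk satisfies

$$\sigma_0^2\,\mathbf v'\big(\mathrm V'\mathrm V+\sigma_0^2\nu^{-1}I\big)^{-1}\mathbf v\ \longrightarrow\ \sigma_0^2\max_{f\ne0}\frac{f(n+1)^2}{\sum_{t=1}^nf(t)^2}, \tag{A.8}$$

where $f$ ranges over the span of the regressors. For separated Fourier frequencies in $(0,\pi)$, this limit is $2q\sigma_0^2/n$.

Now let $\omega_j=j\varepsilon$ with $\varepsilon\to0$. The recurrence polynomial tends to $(1-z)^{2q}$. Hence every polynomial in $t$ of degree below $2q$ is a pointwise limit of admissible functions $f$.

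Take $f(t)=U_{q-1}(t/(n+1))^2$, where $U_{q-1}$ is the Chebyshev polynomial of the second kind. Then $f(n+1)=q^2$, and $f(n+1-k)\le\min\{q^2,(n+1)/k\}$ for $1\le k\le n$. So $\sum_{t=1}^nf(t)^2\le2q^2(n+1)$, and (A.8) gives

$$\mathcal R_{\rm st}\ge\mathcal R_{\rm BLUP}\ge\frac{\sigma_0^2q^2}{2(n+1)}.$$

*Random frequencies.* Put $K=\lfloor n/(8q)\rfloor$. Choose $k_j$ independently and uniformly from the block $\{(2j-1)K+1,\dots,2jK\}$, and set $\omega_j=2\pi k_j/n$.

For small $c_0$ we have $K\ge\sqrt n$, and the points $e^{\pm i\omega_j}$ are $C_1/n$-separated. The vectors $\cos\omega(t-n-1)$ and $\sin\omega(t-n-1)$, $1\le t\le n$, over all candidate frequencies $\omega$, are orthogonal with squared norm $n/2$.

*Stationary case.* Put $\vartheta=\frac16\log K-1$, which is at least $c\log n$. Take all $\sigma_j^2=2\vartheta\sigma_0^2/n$.

Each block yields $K$ normalized Fourier coefficient pairs $Z_k\in\mathbb R^2$. At the chosen index $I$, the pair is $y$ plus standard Gaussian noise, where $y\sim\mathcal N(0,\vartheta I_2)$. The other pairs are pure noise. The blocks are independent, and $S(n+1)$ is $\sigma_0\sqrt{2/n}$ times the sum of the first coordinates of their vectors $y$. The Bayes risk is therefore

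$$\frac{q\sigma_0^2}n\,E|y-E(y\mid Z)|^2 .$$

With $\rho=\vartheta/(1+\vartheta)$ we have $E(y\mid Z)=\rho\sum_k\pi_kZ_k$, where the posterior weights satisfy $\pi_k\propto e^{\rho|Z_k|^2/2}$. By sign symmetry,

$$E|E(y\mid Z)|^2=E\langle y,E(y\mid Z)\rangle=\rho^2E\{\pi_I|Z_I|^2\}.$$

The variable $|Z_I|^2/(2+2\vartheta)$ is standard exponential, and $\pi_I\le K^{-1/2}$ whenever $|Z_I|^2\le\log K$. Hence

$$E\{\pi_I|Z_I|^2\}\le2(1+\vartheta)\big(K^{-1/2}+4e^{-3}\big)\le1+\vartheta.$$

Thus $E|y-E(y\mid Z)|^2\ge2\vartheta-\rho^2(1+\vartheta)\ge\vartheta$, and $\mathcal R^{\rm sep}_{\rm st}\ge c\sigma_0^2(s\log n)/n$. Together with the bound at known parameters, this proves the second row of Table 2.

*General case.* Put $b^2=\log(1+K/q)$. We compare $S=0$ with the mixture

$$S(t)=\sigma_0b\sqrt{2/n}\,\sum_{j=1}^q\cos\omega_j(t-n-1).$$

Under the mixture, $S(n+1)$ always equals $\gamma=q\sigma_0b\sqrt{2/n}$. The two densities $f_0,f_1$ of the data satisfy

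$$\int\frac{f_1^2}{f_0}=\Big(1+\frac{e^{b^2}-1}K\Big)^q\le e.$$

We use the standard inequality $\int\min(f_0,f_1)\ge\big(2\int f_1^2/f_0\big)^{-1}$ [16, Lemmas 2.6 and 2.7]. For any forecast it gives

$$E_0\hat X^2+E_1(\hat X-\gamma)^2\ge\frac{\gamma^2}2\int\min(f_0,f_1)\ge\frac{\gamma^2}{4e}.$$

Since $K/q\ge n/(4s^2)$, we have $\gamma^2\ge c\sigma_0^2s^2\log(n/s^2)/n$. This is the required lower bound on $\mathcal R^{\rm sep}_{\rm gen}$. ∎
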